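# Asymptotic Normality of Nonparametric Projection Estimators with Many Terms and Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Series estimators are often applied to time series, where the general distribution theory allows far fewer terms than it does for regression on independent data. This paper gives two results on the number of terms $K$ for which linear functionals of the least squares estimator are asymptotically normal, when approximation bias is negligible. Both are derived for general bases. First, for strongly mixing data with mixing exponent above one, martingale difference scores, and enough moments, $K^2/n\to0$ is sufficient for splines. An example shows that $K^2/n=O(1)$ is not. Second, for geometrically $\beta$-mixing dynamic regressions that satisfy a bound on the transitions of the regressors, $K(\log n)^2/n\to0$ is sufficient for splines. This result covers additive autoregressions with any fixed number of lags, under bounded support and density bounds. Consistent standard errors are given, using residuals from a smaller fit when $K$ is large.

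Keywords: Series estimation, strong mixing, additive autoregression, feedback bias, splines, polynomials, asymptotic normality.

## 1. Introduction

The projection of a random variable $y$ on a space of functions of $q$ can be estimated by regressing $y$ on $K$ elements of that space. Inference about a functional of the projection requires $K$ to be large, so that approximation bias is negligible. It also requires $K$ to be small enough for a normal approximation to hold. The second requirement therefore determines how smooth the projection must be. Newey (1991, Theorem 5.1) proved asymptotic normality for strongly mixing observations with martingale difference scores, under a condition that for splines is $K^4/n\to0$.

This paper finds the best growth condition for splines in that setting, which is $K^2/n\to0$. No logarithm or function of the mixing rate enters, and the mixing exponent need only exceed one rather than two. When $K^2/n$ has a positive limit, feedback from residuals to later regressors can shift the limiting distribution, even in a correctly specified and geometrically mixing regression.

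The paper then shows that many dynamic regressions are not subject to this limit. Under geometric $\beta$-mixing, the effect of feedback is controlled by the entries of the hat matrix just off its diagonal. These entries are small when the regressors have suitably bounded transition densities. For splines, $K(\log n)^2/n\to0$ is then sufficient. The leading example is the additive autoregression

$$(1.1)\quad y_t=h_1(y_{t-1})+\cdots+h_r(y_{t-r})+u_t,\qquad E[u_t\mid y_{t-1},y_{t-2},\ldots]=0 .$$

It needs a separate argument, because neighboring regressor vectors share coordinates. With bounded support and the density bounds given below, spline estimators of mean-square continuous functionals are $\sqrt n$-consistent and asymptotically normal, for suitable $K$, whenever the $h_j$ have smoothness above $1/2$. The conditions of Newey (1991) require smoothness above $2$.

For regression on independent data, the growth condition for splines was weakened to $K^2/n\to0$ by Newey (1997). It was weakened further to $K\log K/n\to0$ by Huang (2003), Belloni, Chernozhukov, Chetverikov, and Kato (2015), and Chen and Christensen (2015). For projections that are not conditional expectations, least squares can have a bias of order $K/n$ even with independent data; see Chang, Kuchibhotla, and Rinaldo (2023).

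The closest work on dependent data is Chen and Christensen (2015), who consider dynamic regressions. They allow nonlinear functionals and need fewer moments than are used here. Their normality result requires the second moment matrix to converge faster than $K^{-1/2}$. For splines their bounds give this if $K^2(\log n)^2/n\to0$ under geometric $\beta$-mixing, and if $K^2\log K=o(n^{\mu/(1+\mu)})$ under $\beta$-mixing of order $\mu$. Luo and Zhou (2026) linearize sieve M-estimators under physical dependence, with a remainder that for least squares splines is negligible if $K=o(\sqrt n/\log^4n)$. Chen, Liao, and Sun (2014) allow scores that are not martingale differences, a case not treated here. Wang and Yang (2007) study (1.1) using about $n^{2/5}\log n$ knots. Mikusheva and Sølvsten (2023) show, in a model of linear feedback, that the bias of least squares is governed by the lower diagonal of the hat matrix. Theorem 4.2 below gives a related upper bound for nonlinear feedback. To my knowledge, no earlier result gives asymptotic normality of general linear functionals in (1.1) with $K$ of larger order than $\sqrt n$.

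## 2. Series Estimators

Let $z_t=(y_t,q_t)$, $t\in\mathbb Z$, be strictly stationary with $E[y_t^2]<\infty$, and observed for $t=1,\ldots,n$. Let $\mathcal H$ be a closed linear space of square integrable functions of $q_t$. Denote the projection of $y_t$ on $\mathcal H$ by $h$, and put $u_t=y_t-h(q_t)$. For a matrix $D$, let $\|D\|=[\mathrm{tr}(D'D)]^{1/2}$ and let $\|D\|_{op}$ be the operator norm. For random $D$, let $|D|_v$ be the $L^v$ norm of $\|D\|$. Inequalities between symmetric matrices are in the positive semi-definite order. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $K$.

Let $p(q)$ be a vector of $K=K(n)$ linearly independent elements of $\mathcal H$, where $K$ is nonrandom, and write $p_t=p(q_t)$. The estimator is

$$(2.1)\quad \hat h(q)=p(q)'\hat\pi,\qquad \hat\pi=\hat\Sigma^-\sum_t p_ty_t/n,\qquad \hat\Sigma=\sum_tp_tp_t'/n .$$

Sums over observations are always restricted to indices in $\{1,\ldots,n\}$. When $\hat\Sigma$ is nonsingular, $\hat h$ depends only on the span of $p$, so the basis is normalized to have $E[p_tp_t']=I$. Define

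$$\pi=E[p_ty_t],\qquad h_K=p'\pi,\qquad e_t=h(q_t)-h_K(q_t),\qquad \Delta=\hat\Sigma-I,\qquad S=\sum_tp_tu_t/n .$$

The size of the basis is measured, for $2<\rho\le\infty$, by

$$\zeta=|p_t|_\infty,\qquad \chi=\big|\,\|p_t\|^2\big|_\rho .$$

Then $K\le\chi\le\zeta^2$, and $\chi=\zeta^2$ if $\rho=\infty$. Moments were used in place of a supremum by Hansen (2014) for independent data. They are helpful here for power series.

The object of interest is a linear functional $A(h)$ of fixed dimension. With $A$ also denoting the matrix whose $k$th row is the functional applied to the $k$th element of $p$, its estimator is $A(\hat h)=A'\hat\pi$.

## 3. Regularity Conditions

Let $\mathcal F_t=\sigma(z_i:i\le t)$ and $\mathcal G_t=\sigma(q_t,\mathcal F_{t-1})$. Let $\alpha(t)$ and $\beta(t)$ be the strong mixing and absolute regularity coefficients between $\mathcal F_0$ and $\sigma(z_i:i\ge t)$. Two alternative sets of conditions are used. The first applies to general projections.

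**Assumption 3.1:** i) $\alpha(t)=O(t^{-\mu})$ for some $\mu>0$; ii) $E[u_t^2\mid q_t]$ is bounded and $|u_t|_s<\infty$, where $s<\infty$ and $\mu(1-2/\rho-4/s)>1$; iii) $E[p_tu_t\mid\mathcal F_{t-1}]=0$ for each $K$.

For $\rho=\infty$ the inequality in ii) says that $\mu>1$ and $s>4\mu/(\mu-1)$. Part iii) holds for every projection if the observations are independent. The second set of conditions applies to dynamic regressions, and is always used with $\rho=\infty$.

**Assumption 3.2:** i) $\beta(t)\le C\exp(-ct)$; ii) $E[u_t\mid\mathcal G_t]=0$, and $E[|u_t|^s\mid\mathcal G_t]\le C$ for some $s>2$.

The next condition limits the tendency of the regressors to return to a recent value.

**Assumption 3.3:** Either a) $E[(1+u_t^2)p_{t+1}p_{t+1}'\mid\mathcal G_t]\le CI$ for each $K$; or b) $y_t\in[0,1]$, $q_t=(y_{t-1},\ldots,y_{t-r})'$, the conditional density of $y_t$ given $\mathcal F_{t-1}$ is at most $C$, the density of $q_t$ is at least $c$ on $[0,1]^r$, and $p$ spans the additive splines of Section 7.

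Part a) holds for every basis if the law of $q_{t+1}$ given $\mathcal F_t$ has a bounded density relative to its marginal law and $E[u_t^2\mid\mathcal G_t]$ is bounded. It also holds if $u_t$ is bounded and the law of $q_{t+1}$ given $\mathcal G_t$ has such a density, as in a first order autoregression. It generally fails with two or more lags, which is the reason for b).

Approximation error enters the results through

$$b_n=\min\{|e_t|_2,\ (\chi/n)^{1/2}|e_t|_s\}.$$

## 4. Convergence Rates

This section bounds the difference between $\hat\pi-\pi$ and the martingale average $S$. The first bound is in norm, so it applies to all functionals simultaneously.

**Theorem 4.1:** *If Assumption 3.1 is satisfied and $\chi^2/n\to0$, then*

$$\|\hat\pi-\pi-S\|=O_p(\chi/n+b_n).$$

The main part of the remainder is $\Delta S$. Bounding its norm by $\|\Delta\|\|S\|$ gives the order $K^{1/2}\chi/n$. The theorem removes the factor $K^{1/2}$. The proof uses covariance inequalities in Hilbert space, because the couplings available under $\beta$-mixing have no dimension-free analogue under strong mixing.

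For a single functional the remainder can be much smaller. Under Assumption 3.2, let $L=\lceil C_0\log n\rceil$, with $C_0$ so large that $\beta(L)^{1-2/s}\le n^{-10}$ for large $n$. Define

$$H_{it}=p_i'\hat\Sigma^-p_t/n,\qquad \Lambda_n=\sum_{k=1}^L\Big(\sum_tH_{t+k,t}^2u_t^2\Big)^{1/2}.$$

**Theorem 4.2:** *If Assumption 3.2 is satisfied and $\zeta^2(\log n)^2/n\to0$, then for any nonrandom unit vectors $a=a_n$,*

$$\sqrt n\,|a'(\hat\pi-\pi-S)|\le C\Lambda_n+O_p(\zeta\log n/\sqrt n+\sqrt n\,b_n).$$

*If Assumption 3.3 is also satisfied, then $\Lambda_n=O_p(\zeta\log n/\sqrt n)$.*

For splines, apart from approximation error, the remainder is thus of order $K/n$ in Theorem 4.1 and of order $K^{1/2}\log n/n$ under Assumptions 3.2 and 3.3.

## 5. Asymptotic Normality

Let $\tilde h$ be an estimator of $h$ used to form residuals, and define

$$V=E[p_tp_t'u_t^2],\qquad \Omega=A'VA/n,$$

$$\hat V=\sum_tp_tp_t'[y_t-\tilde h(q_t)]^2/n,\qquad \hat\Omega=A'\hat\Sigma^-\hat V\hat\Sigma^-A/n .$$

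For $\tilde h=\hat h$, this is the variance estimator of White (1980) used by Newey (1991).

**Assumption 5.1:** i) $E[u_t^2\mid q_t]\ge c$, and $A$ has full column rank for large $n$; ii) $\sqrt n\,b_n\to0$; iii) $\Omega^{-1/2}A(h-h_K)\to0$.

**Assumption 5.2:** $\max_{t\le n}|\tilde h(q_t)-h(q_t)|\xrightarrow{p}0$.

Without Assumption 5.1 iii), the results hold with $A(h_K)$ in place of $A(h)$. Assumption 5.2 can be checked as follows. Under the hypotheses of either theorem in Section 4, equation (8.1) below and $E\|S\|^2\le CK/n$ give

$$(5.1)\quad \max_{t\le n}|\hat h(q_t)-h(q_t)|\le O_p\big(\zeta[(K/n)^{1/2}+b_n]\big)+\max_{t\le n}|e_t| .$$

Given Assumption 5.1, one can therefore take $\tilde h=\hat h$ if $\zeta^2K/n\to0$ and $\max_t|e_t|\xrightarrow{p}0$. For larger $K$, the residuals can be taken from a fit with fewer terms.

**Theorem 5.1:** *If Assumptions 3.1 and 5.1 are satisfied and $\chi^2/n\to0$, then*

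$$(5.2)\quad \Omega^{-1/2}[A(\hat h)-A(h)]\xrightarrow{d}N(0,I).$$

*If Assumption 5.2 is also satisfied, then*

$$(5.3)\quad \Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}\xrightarrow{p}I .$$

This result contains Theorem 5.1 of Newey (1991), on taking $\rho=\infty$ and $\tilde h=\hat h$. In his notation $\zeta^4\le C\tilde K\zeta_0(K)^4$, so his condition $K\tilde K\zeta_0(K)^4/n\to0$ implies $K\chi^2/n\to0$. His other hypotheses give $n\Omega\ge cI$ and an element $g$ of the span with $|h-g|_2+\|A(h-g)\|=o(n^{-1/2})$. Hence $\sqrt n|e_t|_2\to0$, and so $\max_t|e_t|\xrightarrow{p}0$. Assumption 5.1 iii) follows from

$$(5.4)\quad \|\Omega^{-1/2}A(h-h_K)\|\le\|\Omega^{-1/2}A(h-g)\|+C\sqrt n\,|h-g|_2 ,$$

which holds because $V\ge cI$ and $|g-h_K|_2\le|g-h|_2$.

The next result allows many more terms.

**Theorem 5.2:** *Suppose that Assumptions 3.2 and 5.1 are satisfied, $\zeta^2(\log n)^2/n\to0$, and either Assumption 3.3 is satisfied or $\Lambda_n\xrightarrow{p}0$. Then (5.2) holds. If Assumption 5.2 is also satisfied, then (5.3) holds.*

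This growth condition is the one under which Chen and Christensen (2015, Remark 2.3) obtain $\|\Delta\|_{op}\xrightarrow{p}0$. It is weaker by a factor of $K$ than their condition for normality, at the cost of Assumption 3.3.

The last result of this section shows that Theorem 5.1 is sharp for splines, and that Theorem 5.2 would be false without a condition on transitions or on $\Lambda_n$.

**Theorem 5.3:** *Let $p$ span the splines of any fixed degree on $[0,1]$ with equally spaced knots. In each case below there is a stationary process, not depending on $n$, with $q_t$ uniform on $[0,1]$, $h=0$, $|u_t|=1$, and $E[u_t\mid\mathcal G_t]=0$, that has the stated properties.*

*i) The coefficients $\beta(t)$ decay geometrically. For $A(g)=\int_0^1g$, if $K/\sqrt n\to\lambda\in(0,\infty)$, then $\Omega^{-1/2}[A(\hat h)-A(h)]\xrightarrow{d}N(-\lambda,1)$.*

*ii) For a given $\mu\in(0,1)$, $\beta(t)=O(t^{-\mu})$. If $K^{1+1/\mu}/n\to\infty$, then with probability approaching one $\hat\Sigma$ is singular and the least squares criterion leaves $\hat h(0)$ undetermined.*

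The bias in i) is of the kind found by Nickell (1981), with knot intervals playing the part of individuals in a panel. The rate in ii) is compatible with $K^2/n\to0$, so Theorem 5.1 does not extend to $\mu<1$. The case $\mu=1$ is not settled here.

## 6. Power Series

For power series, $\|p(q)\|$ is of order $\zeta$ only near the boundary of the support, so a finite $\rho$ gives a better result.

**Theorem 6.1:** *Suppose that $q_t\in[-1,1]^r$ has a density bounded above and away from zero, $p$ spans the sums of univariate polynomials up to a common degree, Assumption 5.1 is satisfied, and $\sqrt n|e_t|_2\to0$. Then (5.2) holds if either a) Assumption 3.1 is satisfied with $\rho=\infty$ and $K^\omega/n\to0$ for some $\omega>2+2/\mu+8/s$; or b) Assumptions 3.2 and 3.3 a) are satisfied and $K^2(\log n)^2/n\to0$.*

The lower limit for $\omega$ is always less than $4$, and it approaches $2$ as $\mu$ and $s$ increase. For these designs Newey (1991, Theorem 6.2) requires $K^5/n\to0$. No claim of sharpness is made for power series.

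## 7. Splines

Divide $[0,1]$ into $\kappa$ equal intervals. Let $B(x)$ be $\sqrt\kappa$ times the vector of the $\kappa+m$ B-splines of fixed degree $m$, with repeated end knots. The following facts are standard; see Schumaker (1981). The elements of $B(x)$ are nonnegative and sum to $\sqrt\kappa$. On interval number $k$, only elements $k,\ldots,k+m$ can be nonzero. The eigenvalues of $\int BB'$ lie in $[c,C]$. A function in the Hölder class of order $\eta\le m+1$ is within $C\kappa^{-\eta}$ of a spline in the supremum norm.

Let $\iota_j$ denote the $j$th unit vector, and for $q\in[0,1]^r$ define

$$\varphi_j(x)=\iota_j\otimes B(x),\qquad P(q)=\sum_{j=1}^r\varphi_j(q_j),\qquad \bar\varphi_j=\int_0^1\varphi_j,\qquad \Gamma=\sum_{j=2}^r\bar\varphi_j\bar\varphi_j' .$$

The additive splines are the functions $\theta'P(q)$, and their dimension $K$ is of order $\kappa$. The matrix $\Gamma$ serves to identify the constants in the components $g_j=\theta'\varphi_j$. Write $P_t=P(q_t)$. If the density of $q_t$ is bounded away from zero, then

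$$(7.1)\quad \theta'(E[P_tP_t']+\Gamma)\theta\ge c\Big[\sum_j\int\Big(g_j-\int g_j\Big)^2+\Big(\sum_j\int g_j\Big)^2+\sum_{j\ge2}\Big(\int g_j\Big)^2\Big]\ge c\|\theta\|^2 .$$

Every additive spline has a representation with $\Gamma\theta=0$, so (7.1) gives $\zeta^2\le CK$. The growth conditions of Theorems 5.1 and 5.2 thus become $K^2/n\to0$ and $K(\log n)^2/n\to0$. The second gives the following result for (1.1), with $\mathcal H$ the closure of the additive functions.

**Theorem 7.1:** *Suppose that i) Assumptions 3.2 and 3.3 b) are satisfied and $E[u_t^2\mid q_t]\ge c$; ii) $h=\sum_jh_j$, with each $h_j$ Hölder of order $\eta\in(1/2,m+1]$; iii) $K(\log n)^2/n\to0$ and $\sqrt nK^{-\eta}\to0$; iv) $\tilde h$ is an additive spline estimator of degree $m$ with $K_0$ terms, where $K_0\to\infty$ and $K_0^2/n\to0$. Then for any scalar linear functional with $|A(g)|\le C\sup|g|$ and $n\Omega\ge c$ for large $n$,*

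$$\hat\Omega^{-1/2}[A(\hat h)-A(h)]\xrightarrow{d}N(0,1).$$

*If $A(g)=E[\delta(q_t)g(q_t)]$ for a nonzero $\delta\in\mathcal H$, then for $\Omega_0=E[\delta(q_t)^2u_t^2]$,*

$$\sqrt n[A(\hat h)-A(h)]\xrightarrow{d}N(0,\Omega_0),\qquad n\hat\Omega\xrightarrow{p}\Omega_0 .$$

Hypothesis i) holds for a Markov process of order $r$ on $[0,1]$ with an additive conditional mean and a transition density bounded above and away from zero. Hypothesis iii) holds for every $\eta>1/2$ if $K$ is of order $n/(\log n)^3$. No smoothness of $\delta$ is needed.

## 8. Proofs of Theorems

The proofs use the lemmas of Section 9.

**Proof of Theorem 4.1:** Since $|p_tp_t'-I|_\rho\le2\chi$, Lemma 9.1 gives $\|\Delta\|=O_p(\chi/\sqrt n)=o_p(1)$. Thus $\hat\Sigma\ge I/2$ with probability approaching one. On that event,

$$(8.1)\quad \hat\pi-\pi=\hat\Sigma^{-1}S+R,\qquad R=\hat\Sigma^{-1}\sum_tp_te_t/n,\qquad \|R\|=O_p(b_n).$$

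To verify the last bound, note first that $\|R\|^2\le2\sum_te_t^2/n$, because the hat matrix is a projection. Next define $\gamma$ by $1/\gamma=1/(2\rho)+1/s$. Then $E[p_te_t]=0$, $|p_te_t|_\gamma\le\chi^{1/2}|e_t|_s$, and $\mu(1-2/\gamma)>1$. Lemma 9.1 therefore gives $\|R\|=O_p((\chi/n)^{1/2}|e_t|_s)$.

Finally, $\hat\Sigma^{-1}S-S=-\hat\Sigma^{-1}\Delta S$, which has norm $O_p(\chi/n)$ by Lemma 9.2. ■

**Proof of Theorem 4.2:** By Lemma 9.3, the event $\mathcal E=\{\|\Delta\|_{op}\le1/4\}$ has probability approaching one. Equation (8.1) holds as before, since $\gamma=s>2$ and $\mu$ can be taken arbitrarily large. In the notation of Lemma 9.4, on $\mathcal E$,

$$\sqrt n\,a'(\hat\Sigma^{-1}-I)S=n^{-1/2}\sum_t(w_t+v_t)u_t .$$

That lemma gives the first conclusion. The second follows from Lemmas 9.5 and 9.6. ■

**Proof of Theorems 5.1 and 5.2:** Fix a unit vector $x$ with the dimension of $A(h)$, and let $a$ be $A\Omega^{-1/2}x$ scaled to unit length. Put $\delta_t=a'p_t$, $\hat\delta_t=a'\hat\Sigma^-p_t$, and $\sigma^2=a'Va\in[c,C]$. By Assumption 5.1 and Theorem 4.1 or 4.2,

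$$x'\Omega^{-1/2}[A(\hat h)-A(h)]=\sum_t\delta_tu_t/(\sigma\sqrt n)+o_p(1).$$

The summands are martingale differences. It is shown below that they satisfy the Lindeberg condition and that

$$(8.2)\quad \sum_t\delta_t^2u_t^2/n-\sigma^2\xrightarrow{p}0,\qquad \sum_t(\hat\delta_t-\delta_t)^2u_t^2/n\xrightarrow{p}0 .$$

The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) and the Cramér–Wold device then give (5.2).

Also, $\sum_t\hat\delta_t^2/n=O_p(1)$, so Assumption 5.2 implies $\sum_t\hat\delta_t^2[\tilde h(q_t)-h(q_t)]^2/n\xrightarrow{p}0$. By (8.2) and the triangle inequality,

$$x'\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}x=\sum_t\hat\delta_t^2[y_t-\tilde h(q_t)]^2/(n\sigma^2)\xrightarrow{p}1 .$$

Since $x$ is arbitrary, (5.3) follows.

Consider first Assumption 3.1. Here $E[\delta_t^4u_t^4]/n\le C\chi^2/n\to0$, which gives the Lindeberg condition. Let $\tilde V=\sum_tp_tp_t'u_t^2/n$. Since $|p_tp_t'u_t^2|_{\gamma/2}\le C\chi$ and $\mu(1-4/\gamma)>1$, Lemma 9.1 gives $\|\tilde V-V\|=O_p(\chi/\sqrt n)=o_p(1)$. This proves the first part of (8.2). The second sum in (8.2) is at most $\|\tilde V\|_{op}\|(\hat\Sigma^--I)a\|^2=o_p(1)$.

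Under Assumption 3.2, $E[\delta_t^2u_t^21(|u_t|>\omega)]\le C\omega^{2-s}$ for each $\omega>0$. Together with $|\delta_t|\le\zeta=o(\sqrt n)$, this gives the Lindeberg condition. Separating lags up to $L$ from longer lags shows that the average of $\delta_t^2u_t^21(|u_t|\le\omega)$ has variance at most $C\omega^4[L\zeta^2/n+\zeta^4\beta(L)]\to0$. Letting $\omega\to\infty$ after $n$ proves the first part of (8.2). By Lemma 9.4, the second sum is at most $O_p(L^2\zeta^2/n)+C\Lambda_n^2=o_p(1)$. ■

**Proof of Theorem 5.3:** In both parts, let $y_t=u_t$ be independent and equal to $\pm1$ with equal probability.

i) Let $q_{t+1}=q_t$ if $u_t=1$, and let $q_{t+1}$ be a new uniform draw if $u_t=-1$. The stationary chain forgets its initial state at the first new draw, so $\beta(t)\le C2^{-t}$. Constants belong to the span of $p$. Hence $a=A=E[p_t]$ satisfies $a'p=1$ and $\|a\|=1$, and $\Omega=1/n$. With probability approaching one,

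$$A(\hat h)=a'S-a'\Delta S+a'\Delta\hat\Sigma^{-1}\Delta S .$$

Here $\sqrt n\,a'S=\sum_tu_t/\sqrt n\xrightarrow{d}N(0,1)$. Lemma 9.3 gives $\|\Delta\|_{op}^2=O_p(K(\log n)^2/n)$. Since $\|S\|^2=O_p(K/n)$, the last term is $O_p(n^{-3/4}(\log n)^2)$. It remains to show that $\sqrt n\,a'\Delta S\xrightarrow{p}\lambda$.

Cut the sample into spells after each $t$ with $u_t=-1$. Let spell $k$ have length $\ell_k$, residual sum $U_k$, and regressor value $x_k$. Then

$$n^2a'\Delta S=\sum_{k,k'}f(x_k,x_{k'})\ell_kU_{k'},\qquad f(x,\tilde x)=p(x)'p(\tilde x)-1 .$$

Apart from the last spell, which has length $O_p(1)$, the lengths come from an independent geometric sequence with mean $2$ and second moment $6$, and $U_k=\ell_k-2$. The law of large numbers gives $\sum_k\ell_kU_k/n\xrightarrow{p}(6-4)/2=1$ and $\sum_k\ell_k^4=O_p(n)$.

Given $u_1,\ldots,u_n$, the $x_k$ are independent and uniform. The variable $f(x_k,x_k)$ has mean $K-1$ and is bounded by $CK$. For $k\ne k'$, $f(x_k,x_{k'})$ has variance $K-1$ and has mean zero given either argument. The double sum therefore has conditional mean $(K-1)\sum_k\ell_kU_k$. Its conditional variance is at most

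$$CK^2\sum_k\ell_k^4+CK\Big(\sum_k\ell_k^2\Big)^2=o_p(n^3).$$

Dividing the double sum by $n^{3/2}$ gives the result.

ii) Independently of the $y_t$, let $x_t$ be the chain on $(0,1]$ that stays at $x$ with probability $1-x$, and otherwise draws a new value from the density $(1+\mu)x^\mu$. Its stationary density is $\mu x^{\mu-1}$, and $\beta(t)=O(t^{-\mu})$ (Doukhan, Massart, and Rio, 1994). Then $q_t=x_t^\mu$ is uniform. The probability that some $q_t$ in the sample lies in $[0,1/\kappa]$ is at most $\kappa^{-1}+n\kappa^{-1-1/\mu}\to0$. Outside this event, the first B-spline vanishes at every observation, although it is nonzero at $0$. ■

**Proof of Theorem 6.1:** The square of the orthonormal Legendre polynomial of degree $k$ is at most $C\min\{k+1,(1-x^2)^{-1/2}\}$ (Szegő, 1975, Section 7.3). The lower bound on the density therefore gives

$$\|p(q)\|^2\le C\sum_j\min\{K^2,K(1-q_j^2)^{-1/2}\}.$$

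Thus $\zeta\le CK$, and b) follows from Theorem 5.2. Integration, using the upper bound on the density, gives $\chi^2\le CK^{4-4/\rho}$ for $2<\rho<\infty$. Choose $2/\rho$ just below $1-1/\mu-4/s$, so that $4-4/\rho\le\omega$. Assumption 3.1 holds for this $\rho$, and a) follows from Theorem 5.1. ■

**Proof of Theorem 7.1:** There is an additive spline $g$ with $\sup|h-g|\le CK^{-\eta}$. Hence $\sqrt n\,b_n\to0$, and (5.4) gives Assumption 5.1 iii). Also,

$$\sup|h-h_K|\le\sup|h-g|+\zeta|g-h_K|_2\le CK^{1/2-\eta}.$$

Applied with $K_0$ terms, (5.1) now bounds the error of $\tilde h$ by $O_p(K_0/\sqrt n+K_0^{1/2-\eta})=o_p(1)$. Theorem 5.2 gives the first conclusion.

For the second, $n\Omega=E[\delta_K(q_t)^2u_t^2]$, where $\delta_K$ is the projection of $\delta$ on the splines. Smooth additive functions are dense in $\mathcal H$, so $|\delta_K-\delta|_2\to0$ and $n\Omega\to\Omega_0>0$. Apply (5.2) and (5.3). ■

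## 9. Useful Lemmas

The first lemma is a known covariance inequality, whose constant does not depend on dimension. Matrices are given the trace inner product.

**Lemma 9.1:** *Let $U$ and $\tilde U$ take values in a separable Hilbert space, and be measurable with respect to $\mathcal F_t$ and $\sigma(z_i:i\ge t+\ell)$ respectively. If $1/v_1+1/v_2<1$, then*

$$|E\langle U,\tilde U\rangle-\langle EU,E\tilde U\rangle|\le C\alpha(\ell)^{1-1/v_1-1/v_2}|U|_{v_1}|\tilde U|_{v_2}.$$

*Consequently, if $\alpha(t)=O(t^{-\mu})$, $\mu(1-2/v)>1$, and $E[f(z_t)]=0$, then $E\|\sum_{t=1}^\ell f(z_t)\|^2\le C\ell|f(z_t)|_v^2$.*

**Proof:** The first inequality is due to Dehling and Philipp (1982). It also follows from Lemma 2 of Merlevède, Peligrad, and Utev (1997) and Hölder's inequality. The second follows by summing covariances. ■

**Lemma 9.2:** *If Assumption 3.1 is satisfied and $\chi^2=O(n)$, then $\|\Delta S\|=O_p(\chi/n)$.*

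**Proof:** Let $X_t=p_tp_t'-I$ and $W_t=p_tu_t$, so that $n^2\Delta S=\sum_{i,t}X_iW_t$. Put

$$1/\gamma=1/(2\rho)+1/s,\qquad \vartheta=1-2/\rho-2/s,\qquad \nu=\mu\vartheta>1 .$$

Let $X_{\mathcal I}$ and $W_{\mathcal J}$ denote sums over intervals of length at most $\ell$. Then

$$(9.1)\quad E\|X_{\mathcal I}\|^2\le C\ell\chi^2,\qquad |X_{\mathcal I}|_\rho\le2\ell\chi,\qquad E[W_{\mathcal J}W_{\mathcal J}']\le C\ell I,\qquad |W_{\mathcal J}|_\gamma^2\le C\ell\chi .$$

The first bound follows from Lemma 9.1, the second from the triangle inequality, and the third from the martingale property. The fourth follows from $|\sum W_t|_\gamma^2\le(\gamma-1)^2\sum|W_t|_\gamma^2$, which holds for Hilbert space martingale differences and $2\le\gamma<\infty$ (Burkholder, 1988).

*Decomposition.* The double sum is split by the usual dyadic decomposition away from the diagonal. For each level $\ell=1,2,4,\ldots$, cut $\{1,\ldots,n\}$ into consecutively numbered intervals of length $\ell$, the last possibly shorter. Assign a pair $(i,t)$ with $|i-t|\ge2$ to the largest level at which the numbers of its two intervals differ by at least two. They then differ by at most three. Assign the remaining pairs to level one.

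This partitions $\{1,\ldots,n\}^2$ into rectangles $\mathcal I\times\mathcal J$ of levels $\ell\le n$. Each $\mathcal I$ occurs in at most seven rectangles of its level, so level $\ell$ has at most $Cn/\ell$ rectangles. For $\ell>1$, the two sides of a rectangle are more than $\ell$ periods apart. For $\ell=1$, the applications of Lemma 9.1 to the two sides below are replaced by Hölder's inequality.

*Truncation.* Fix $\omega\ge1$. At level $\ell$, put

$$x_\ell=\omega\sqrt n\,\chi\,\ell^{(\nu-1)/2},\qquad \bar X_{\mathcal I}=X_{\mathcal I}1(\|X_{\mathcal I}\|\le x_\ell).$$

By (9.1) and Chebyshev's inequality, the probability that any truncation is active is at most

$$C\sum_\ell n\chi^2/x_\ell^2=C\omega^{-2}\sum_\ell\ell^{1-\nu}\le C\omega^{-2},$$

the sums being over dyadic levels. It therefore suffices to show that the sum of $Z=\bar X_{\mathcal I}W_{\mathcal J}$ over all rectangles has expected norm at most $C\sqrt\omega\,n\chi$.

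*Means.* Let $a$ be a unit vector and $1/v=1/2+1/(2\rho)$. Since $X_ta=(a'p_t)p_t-a$ and $|a'p_t|_2=1$, Hölder's inequality gives $|\bar X_{\mathcal I}a|_v\le2\ell\chi^{1/2}$. Also, $EW_{\mathcal J}=0$ and $1-1/v-1/\gamma=\vartheta/2$. By Lemma 9.1,

$$|a'EZ|=|E\langle\bar X_{\mathcal I}a,W_{\mathcal J}\rangle|\le C\ell^{-\nu/2}\cdot\ell\chi^{1/2}\cdot(\ell\chi)^{1/2}.$$

Take the supremum over $a$ and sum over rectangles. The means contribute at most $Cn\chi\sum_\ell\ell^{(1-\nu)/2}\le Cn\chi$.

*Variances.* Note that $\|Z\|^2=\langle\bar X_{\mathcal I}^2,W_{\mathcal J}W_{\mathcal J}'\rangle$, that $\big|\|\bar X_{\mathcal I}\|^2\big|_\rho\le2x_\ell\ell\chi$, and that $1-1/\rho-2/\gamma=\vartheta$. Lemma 9.1 and (9.1) give

$$E\|Z\|^2\le\langle E\bar X_{\mathcal I}^2,E[W_{\mathcal J}W_{\mathcal J}']\rangle+C\ell^{-\nu}x_\ell\ell^2\chi^2\le C\ell^2\chi^2(1+x_\ell\ell^{-\nu}).$$

Hölder's inequality also gives $|Z|_{2/(1-\vartheta)}^2\le Cx_\ell\ell^2\chi^2$.

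Consider two rectangles of level $\ell$ whose first sides have numbers differing by $k\ge8$. They involve observations more than $(k-7)\ell$ periods apart. By Lemma 9.1, the covariance of the corresponding vectors $Z$ is at most $C(k\ell)^{-\nu}x_\ell\ell^2\chi^2$, which is summable in $k$. For $k<8$, use the bound on $E\|Z\|^2$. Since $\chi\le C\sqrt n$, the centered sum at level $\ell$ has mean square norm at most

$$Cn\chi^2(\ell+x_\ell\ell^{1-\nu})\le Cn\chi^2(\ell+\omega n\ell^{(1-\nu)/2}).$$

The square roots of these bounds sum to at most $C\sqrt\omega\,n\chi$. ■

The next lemma is essentially the second moment matrix bound of Chen and Christensen (2015).

**Lemma 9.3:** *For $0<x<1$ and $L\le n$,*

$$\mathrm{Prob}(\|\Delta\|_{op}>x)\le n\beta(L)+2KL\exp\{-x^2\lfloor n/L\rfloor/(3\zeta^2)\}.$$

**Proof:** Divide the observations into residue classes modulo $L$. The law of a class with $N$ members is within $N\beta(L)$ in total variation of the law of $N$ independent observations. For independent observations, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) shows that the average of $p_tp_t'-I$ has operator norm above $x$ with probability at most $2K\exp\{-x^2N/(3\zeta^2)\}$. The result follows because $\Delta$ is a convex combination of the class averages. ■

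For the rest of this section, Assumption 3.2 and $\zeta^2(\log n)^2/n\to0$ are maintained, and $n$ is taken to be large. Let $\varepsilon=L\zeta^2/n$ and $\mathcal E=\{\|\Delta\|_{op}\le1/4\}$. Then $\varepsilon\to0$, and $\mathrm{Prob}(\mathcal E^c)\le Cn^{-9}$ by Lemma 9.3.

For a set $T$ of indices, let $\hat\Sigma_T=\sum_{k\notin T}p_kp_k'/n$. Put $M_T=\hat\Sigma_T^{-1}$ if $\hat\Sigma_T\ge I/2$, and $M_T=0$ otherwise. Write $M=M_\emptyset$. On $\mathcal E$, the first case applies whenever $T$ has at most $2L$ elements, and then for $T'\subset T$,

$$(9.2)\quad M_T-M_{T'}=\sum_{k\in T\setminus T'}M_Tp_kp_k'M_{T'}/n=\sum_{k\in T\setminus T'}M_{T'}p_kp_k'M_T/n .$$

Let $N_t=\{t+1,\ldots,t+L\}$. *Decoupling at $t$* will mean replacing $(z_i)_{i>t+L}$ by a copy independent of $\mathcal F_t$. Suppose that $f$ depends only on observations outside $N_t$, and that $|f|\le Cn^2(1+u_i^2+u_k^2)$ for some $i,k\notin N_t$. The two laws differ by at most $\beta(L)$ in total variation. By Hölder's inequality, decoupling therefore changes $Ef$ by at most $Cn^2\beta(L)^{1-2/s}\le Cn^{-8}$.

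The proof of the next lemma uses a leave-out form of the cancellation behind the isometry for the Skorokhod integral (Nualart, 2006).

**Lemma 9.4:** *For a nonrandom unit vector $a$, let $w_t=a'(M_{N_t}-I)p_t$ and $v_t=a'(M-M_{N_t})p_t$. Then*

$$E\Big[\Big(\sum_tw_tu_t\Big)^2\Big]+\sum_tE[w_t^2u_t^2]\le CL^2\zeta^2,$$

*and $\sum_t|v_tu_t|\le C\sqrt n\,\Lambda_n$ on $\mathcal E$.*

**Proof:** On $\mathcal E$, every vector $x$ satisfies $\sum_t(x'p_t)^2\le Cn\|x\|^2$. By (9.2), for each $k\ge0$,

$$|x'(M_{N_t}-M)p_{t+k}|\le(2\zeta^2/n)\sum_{i\in N_t}|x'Mp_i| .$$

It follows that, simultaneously for all $x$,

$$(9.3)\quad \sum_t[x'(M_{N_t}-M)p_{t+k}]^2\le C\varepsilon^2n\|x\|^2,\qquad \sum_t(x'M_{N_t}p_{t+k})^2\le Cn\|x\|^2 .$$

Equation (9.2) also gives $v_t=-\sum_{k=1}^L(a'M_{N_t}p_{t+k})H_{t+k,t}$. The last conclusion now follows from (9.3) and the Cauchy–Schwarz inequality.

Call a variable *$t$-free* if it is measurable with respect to $\mathcal G_t$ and $(z_i)_{i>t+L}$. Define

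$$w_t^i=a'(M_{N_t\cup N_i}-I)p_t,\qquad g_{ti}=w_t-w_t^i .$$

Both $w_t$ and $g_{ti}$ are $t$-free and bounded by $C\zeta$. If $f$ is either of them, decoupling at $t$ and Assumption 3.2 give $E[f^2u_t^2]\le CE[f^2]+Cn^{-8}$. For $t>i+L$, write

$$w_iu_iw_tu_t=(w_i^tu_iw_t)u_t+(g_{it}w_t^iu_t)u_i+(g_{it}u_i)(g_{ti}u_t).$$

The first expression in parentheses is $t$-free and the second is $i$-free. After decoupling at $t$ and at $i$ respectively, the first two terms have mean zero. Their actual means are therefore $O(n^{-8})$. Apply $2|xy|\le x^2+y^2$ to the third term, and also directly to the pairs with $|t-i|\le L$. The result is

$$(9.4)\quad E\Big[\Big(\sum_tw_tu_t\Big)^2\Big]+\sum_tE[w_t^2u_t^2]\le CL\sum_tE[w_t^2]+C\sum_{i,t}E[g_{ti}^2]+Cn^{-6}.$$

The event $\mathcal E^c$ contributes $o(1)$ to the right side.

On $\mathcal E$, (9.3) and $(M-I)a=-M\Delta a$ give $\sum_tw_t^2\le Cn(\|\Delta a\|^2+\varepsilon^2)$. The summands $(a'p_t)p_t-a$ of $n\Delta a$ have mean zero and mean square norm at most $\zeta^2$. At lags above $L$, their covariances are at most $C\zeta^4\beta(L)$. Hence $E\|\Delta a\|^2\le C\varepsilon$. The first term on the right of (9.4) is thus at most $CLn\varepsilon=CL^2\zeta^2$.

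For the second term, work on $\mathcal E$. Put $D_t=\sum_{k\in N_t}(a'Mp_k)^2$, so that $\sum_tD_t\le CLn$. With $T=N_t\cup N_i$, equation (9.2) gives

$$g_{ti}=-\sum_{k\in N_i\setminus N_t}(a'M_Tp_k)(p_k'M_{N_t}p_t)/n,$$

$$|a'M_Tp_k|\le|a'Mp_k|+(2\zeta^2/n)\sum_{k'\in T}|a'Mp_{k'}| .$$

The second line implies $\sum_{k\in N_i}(a'M_Tp_k)^2\le C(D_t+D_i)$. Therefore

$$g_{ti}^2\le Cn^{-2}(D_t+D_i)Y_{ti},\qquad Y_{ti}=\sum_{k\in N_i}(p_k'M_{N_t}p_t)^2 .$$

For fixed $t$, $\sum_iY_{ti}\le CLn\zeta^2$, because each $k$ lies in at most $L$ of the sets $N_i$. For fixed $i$, $\sum_tY_{ti}\le CLn\zeta^2$, by (9.3) with $x=p_k$. Hence $\sum_{i,t}g_{ti}^2\le CL^2\zeta^2$. ■

It remains to bound $\Lambda_n$. By Jensen's inequality, $E[1_{\mathcal E}\Lambda_n]\le CL\zeta/\sqrt n$ provided that

$$(9.5)\quad \max_{1\le t<i\le n}|1_{\mathcal E}\,u_t\,p_i'Mp_t|_2\le C\zeta .$$

In each of the last two lemmas, a quantity of this kind is bounded by $C\zeta$ plus a small multiple of itself, as in leave-one-out arguments for random matrices.

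**Lemma 9.5:** *If Assumption 3.3 a) is satisfied, then (9.5) holds.*

**Proof:** Denote the left side of (9.5) by $F$, which is finite. For $t<i$ and $T=\{i\}\cup N_i$, equation (9.2) gives, on $\mathcal E$,

$$u_tp_i'Mp_t=u_tp_i'M_Tp_t-\sum_{k\in T}(p_i'M_Tp_k)(u_tp_k'Mp_t)/n .$$

Every $k\in T$ exceeds $t$. The sum, multiplied by $1_{\mathcal E}$, therefore has $L^2$ norm at most $4\varepsilon F$.

For the first term, decouple at $i$, and condition on $\mathcal G_{i-1}$ and the independent future. This fixes $M_Tp_t$, which has norm at most $2\zeta$. If $t<i-1$, it also fixes $u_t$. Both in that case and for $t=i-1$, Assumption 3.3 a) gives $E[u_t^2(p_i'M_Tp_t)^2]\le C\zeta^2$. Thus $F\le C\zeta+4\varepsilon F$. ■

**Lemma 9.6:** *If Assumption 3.3 b) is satisfied, then (9.5) holds.*

**Proof:** Here $|u_t|\le1$, and $\zeta^2$ is of order $\kappa$. In the notation of Section 7, let $Q_T=\sum_{k\notin T}P_kP_k'/n$. Put $G_T=(Q_T+\Gamma)^{-1}$ if $\hat\Sigma_T\ge I/2$, and $G_T=0$ otherwise. In the first case $Q_T\ge E[P_tP_t']/2$, so $\|G_T\|_{op}\le C$ by (7.1). Write $Q=Q_\emptyset$ and $G=G_\emptyset$. Subscripts $j,l\in\{1,\ldots,r\}$ will denote blocks.

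*Change of basis.* On $\mathcal E$,

$$P_i'GP_t=p_i'Mp_t .$$

To see this, let $\theta=GP_t$, so that $(Q+\Gamma)\theta=P_t$. For $j\ge2$, the vector $(\iota_j-\iota_1)\otimes(1,\ldots,1)'$ is orthogonal to every $P(q)$. Multiplying the equation by this vector gives $\bar\varphi_j'\theta=0$. Hence $Q\theta=P_t$. The function $f=\theta'P$ therefore satisfies $\sum_kf(q_k)g(q_k)/n=g(q_t)$ for every additive spline $g$. The only additive spline with this property is $p(\cdot)'Mp_t$.

*Atoms.* Let $k(x)$ be the number of the knot interval containing $x$. For an integer $d$, define

$$\psi_{j,d}(x)=\sqrt\kappa\,\iota_j\otimes\iota_{k(x)+d},$$

taken to be zero if the index is out of range. For $i\in\mathbb Z$, call $\psi_{j,d}(y_i)$ an *atom*, with *source* $i$ and *date* $i+j$. Each $\varphi_j(y_{t-j})$ is a combination, with coefficients in $[0,1]$, of the $m+1$ atoms $\psi_{j,d}(y_{t-j})$, $0\le d\le m$. Thus $P_t$ is such a combination of $r(m+1)$ atoms of date $t$.

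Let $F$ be the supremum of $|1_{\mathcal E}\psi'G\tilde\psi|_2$ over pairs of atoms with different dates. Let $F_0$ be the same supremum over pairs that also have different sources. Both are at most $C\kappa$. It suffices to show that $F\le C\sqrt\kappa$.

*Deleting a window.* If $T$ has at most $L$ elements, then on $\mathcal E$ the Neumann series gives

$$\psi'(G_T-G)\tilde\psi=\sum_{\ell\ge1}n^{-\ell}\sum_{k_1,\ldots,k_\ell\in T}(\psi'GP_{k_1})(P_{k_1}'GP_{k_2})\cdots(P_{k_\ell}'G\tilde\psi).$$

Suppose that $\psi$ and $\tilde\psi$ have different dates. Then each product contains a factor joining two different dates, in a position determined by the indices. On $\mathcal E$, that factor has $L^2$ norm at most $CF$. Each of the other $\ell$ factors is bounded by $C\kappa$. Hence

$$(9.6)\quad |1_{\mathcal E}\psi'(G_T-G)\tilde\psi|_2\le CF\sum_{\ell\ge1}(CL\kappa/n)^\ell\le C\varepsilon F .$$

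Now let $\psi=\psi_{j,d}(y_i)$ and $\tilde\psi=\psi_{l,d'}(y_{i'})$ have different dates. By symmetry, take $i'\le i$. Set $T=N_i$ and decouple at $i$. The regressors $q_k$ with $k\le i$ are $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$ and the independent future, $G_T$ is therefore fixed, while $k(y_i)$ takes each value with probability at most $C/\kappa$.

*Different sources.* If $i'<i$, then $\tilde\psi$ is also fixed. The conditional mean of $(\psi'G_T\tilde\psi)^2$ is at most $C\|G_T\tilde\psi\|^2\le C\kappa$. With (9.6), this gives

$$(9.7)\quad F_0\le C\sqrt\kappa+C\varepsilon F .$$

*Equal sources.* If $i'=i$, then $j\ne l$. For a square matrix $D$, let $[D]_d=(\sum_kD_{k,k+d}^2)^{1/2}$ be the norm of its $d$th diagonal, and define

$$\tau=\max_{j\ne l}\max_d\big|1_{\mathcal E}[G_{jl}]_d\big|_2 ,$$

with $\tau=0$ if $r=1$. Averaging over $k(y_i)$ and then undoing the decoupling gives

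$$E(\psi'G_T\tilde\psi)^2\le C\kappa E\big\{[(G_T)_{jl}]_{d'-d}^2\big\}+o(1).$$

On $\mathcal E$, $\|G_T-G\|\le\sum_{k\in T}\|GP_k\|\|G_TP_k\|/n\le C\varepsilon$, and the contribution of $\mathcal E^c$ is $o(1)$. Together with (9.6) and (9.7), this gives

$$(9.8)\quad F\le C\sqrt\kappa(1+\tau)+C\varepsilon F .$$

*Bounding $\tau$.* For $j\ne l$, the $(j,l)$ block of $(Q+\Gamma)G=I$ gives, on $\mathcal E$,

$$(9.9)\quad G_{jl}=-Q_{jj}^{-1}\Big(\sum_{j'\ne j}Q_{jj'}G_{j'l}+\Gamma_{jj}G_{jl}\Big).$$

The matrix $Q_{jj}$ has bandwidth $m$, and on $\mathcal E$ its eigenvalues lie in $[c,C]$. For such matrices, Demko, Moss, and Smith (1984) show that $|(Q_{jj}^{-1})_{kk'}|\le C\lambda^{|k-k'|}$, where $C$ and $\lambda<1$ depend only on the bandwidth and the eigenvalue bounds. For any $D$, therefore,

$$[Q_{jj}^{-1}D]_d\le C\sum_{d'\in\mathbb Z}\lambda^{|d'|}[D]_{d-d'} .$$

Also, $\|\Gamma_{jj}G_{jl}\|\le C$, because $\|\bar\varphi_j\|\le C$. The $(k,k+d)$ entry of $Q_{jj'}G_{j'l}$ is

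$$\sum_tB_k(y_{t-j})\,\varphi_{j'}(y_{t-j'})'G(\iota_l\otimes\iota_{k+d})/n .$$

A term can be nonzero only if $0\le k-k(y_{t-j})\le m$. On $\mathcal E$, $\sum_tB_k(y_{t-j})^2/n\le C$. Applying the Cauchy–Schwarz inequality and summing over $k$ gives

$$[Q_{jj'}G_{j'l}]_d^2\le\frac C{n\kappa}\sum_t\sum_{d'=0}^m\big\{\varphi_{j'}(y_{t-j'})'G\psi_{l,d+d'}(y_{t-j})\big\}^2 .$$

The atoms on the two sides of $G$ have dates $t$ and $t-j+l$, which differ because $j\ne l$. They have sources $t-j'$ and $t-j$, which differ because $j'\ne j$. Hence $|1_{\mathcal E}[Q_{jj'}G_{j'l}]_d|_2\le CF_0/\sqrt\kappa$, uniformly in $d$. By (9.9) and Minkowski's inequality,

$$\tau\le C+CF_0/\sqrt\kappa .$$

Substituting this bound and (9.7) in (9.8) gives $F\le C\sqrt\kappa+C\varepsilon F$. Since $F$ is finite and $\varepsilon\to0$, it follows that $F\le C\sqrt\kappa$. ■
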